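\documentclass[english]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath,bm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{On the Smallest Two-Point Stable Resolution Limit\\ of Total Variation Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferreira Da Costa and Chi attach to each sufficiently regular, real, band-limited point spread function (PSF) a constant $\gamma^\star$. It governs the support stability of the Beurling-LASSO for two point sources at distance more than $\gamma^\star/N$, when the number $N$ of Fourier samples is large. Their smallest value is $1.132$, for the ideal low-pass filter, while noiseless recovery only forces $\gamma^\star\ge1$. We determine the infimum $\Gamma$ of $\gamma^\star$ over all such PSFs to within one percent and separate it from the noiseless limit: $1<\Gamma<1.01$. The upper bound comes from a flat spectrum with a narrow resonance at the band edge. The lower bound comes from a conflict between distant separations: a PSF that stably resolves two opposite sources at a distance close enough to $1/N$ must fail at some distance near $3/N$ or $5/N$. We also prove that $\gamma^\star>1.132$ for every PSF whose spectrum has non-increasing modulus.
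\end{abstract}

\section{Introduction}

Spike deconvolution is the problem of locating point sources that have been blurred by a band-limited point spread function (PSF). When the sources are to be counted, an estimator should return the right number of them once the noise is small. This property is called \emph{support stability}.

For the Beurling-LASSO and two sources, Ferreira Da Costa and Chi \cite{FC} expressed the required separation through a constant $\gamma^\star(g)$ that depends on the PSF $g$, and they evaluated it on several classical filters. Their formula raises a design question: for a given bandwidth, how small can $\gamma^\star(g)$ be? The question matters even when the instrument is fixed, because reweighting the data changes the effective PSF. This paper answers it to within one percent.

\subsection{Observation model and estimator}

We normalize the bandwidth to one. A PSF $g\in L_2(\mathbb R)$ is \emph{admissible} if it satisfies hypotheses (H1)--(H4) of \cite{FC}. That is, $g$ is real and non-zero, its Fourier transform $G$ is bounded and vanishes outside $[-\frac12,\frac12]$, and its auto-correlation $\mathcal K$ is such that
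\[
\sup_{|t|\le1/2}\Big|\sum_{k\ne0}\mathcal K^{(\ell)}(N(t+k))\Big|,\qquad \ell=0,1,2,3,
\]
is finite for odd $N$ and tends to $0$ as $N\to\infty$. The last condition holds when $\mathcal K$ is a Schwartz function.

Let $\mu_\star=c_1\delta_{t_1}+c_2\delta_{t_2}$ be a measure on $\mathbb T=\mathbb R/\mathbb Z$ with non-zero real amplitudes and separation $\Delta=|t_1-t_2|_{\mathbb T}$. With $N=2n+1$, we observe
\[
\bm z=\Phi\mu_\star+\bm w,\qquad (\Phi\mu)_k=G(k/N)\int_{\mathbb T}e^{-2\pi ikt}\,d\mu(t),\quad |k|\le n.
\]
The Beurling-LASSO minimizes $\frac12\|\bm z-\Phi\mu\|_2^2+\lambda\|\mu\|_{\rm TV}$ over real measures, where $\lambda>0$ may depend on the noise. It is \emph{support stable} if, for small $\bm w$, its output consists of two spikes whose positions and amplitudes are within $O(\|\bm w\|_2)$ of the true ones.

The guarantee in \cite{FC} is stated for complex amplitudes, but the constant $\gamma^\star$ is computed from the two real sign patterns. Our bounds concern that same constant. We draw consequences for the estimator only for real amplitudes.

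\subsection{Overview of the main results}

Let $\Gamma$ be the infimum of $\gamma^\star(g)$ over admissible PSFs. Two opposite sources closer than $1/(N-1)$ are not recovered even without noise \cite[Corollary 2]{DP}, so $\Gamma\ge1$. The smallest value computed in \cite{FC} is $1.132$.

\begin{thm}[main results, summary]
We have $1<\Gamma<1.01$. If $g$ is admissible and $|G|$ is non-increasing on $[0,\frac12]$, then $\gamma^\star(g)>1.132$.
\end{thm}

The ideal low-pass filter is therefore optimal among decaying spectra, to all the digits tabulated in \cite{FC}. Outside that class, more than nine tenths of its excess over the noiseless limit can be removed. No sequence of PSFs removes all of it.

\subsection{Connections to related works}

Exact recovery by total variation minimization under a separation condition is due to Cand\`es and Fernandez-Granda \cite{CFG}. Duval and Peyr\'e \cite{DP} reduced support stability to properties of the vanishing derivative pre-certificate. The closest work to ours is \cite{FC}, which computes the large-$N$ limit of this pre-certificate for two sources and observes that a slower spectral decay tends to give a smaller $\gamma^\star$. We take the formula for $\gamma^\star$ and its link to the estimator from these two papers.

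Li and Tang \cite{LT} use a weighted least-squares term to obtain support recovery for many sources, at $N\Delta$ of about $5$ or more. The two-point limits of \cite{LA,HLW} describe what the data determine at a given noise level, rather than what the Beurling-LASSO returns. Transfer functions are optimized under a different criterion in \cite{SRDE}. Moving energy to the edge of the aperture to gain resolution, at the price of side lobes, is an old idea in optics \cite{TdF}, and our construction follows it. To our knowledge, neither a PSF with $\gamma^\star<1.132$ nor a bound above $1$ valid for all PSFs was previously known.

\subsection{Organization of the paper}

Section~\ref{sec:pre} recalls the definition of $\gamma^\star$. Section~\ref{sec:main} states the results, Sections~\ref{sec:gap}--\ref{sec:decay} prove them, and Section~\ref{sec:conc} concludes. Auxiliary proofs are in the appendices. The only numerical inputs are finitely many values of elementary functions.

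\section{Prerequisites}\label{sec:pre}

\subsection{The limiting pre-certificate}

We rescale time by $\pi$, so that the auto-correlation becomes
\[
\kappa(x)=\mathcal K(x/\pi)=\int_0^1\cos(\omega x)\,dP(\omega),\qquad dP=|G(\omega/2)|^2\,d\omega .
\]
Sources with $N\Delta=\gamma$ are placed at $\pm a$, where $\beta=2a=\pi\gamma$, and $\sigma=\pm1$ is the sign of $c_1c_2$. The definitions below apply to any finite positive measure $P$ with infinite compact support. Put
\begin{gather}
D=\sigma\kappa''(\beta)-\kappa''(0),\qquad L=\sigma\kappa'(\beta),\qquad b=L/D,\notag\\
Q(x)=\kappa(x-a)+b\kappa'(x-a)+\sigma\big[\kappa(x+a)-b\kappa'(x+a)\big],\qquad M=Q(a).\label{eq:Q}
\end{gather}
Let $\varphi=\cos$ if $\sigma=1$ and $\varphi=\sin$ if $\sigma=-1$. Then $D=2\int\omega^2\varphi'(\omega a)^2dP>0$ and
\begin{equation}\label{eq:freq}
Q(x)=2\int q(\omega)\varphi(\omega x)\,dP,\qquad q(\omega)=\varphi(\omega a)-b\,\omega\varphi'(\omega a).
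\end{equation}
The choice of $b$ gives $Q'(a)=0$, and hence $M=2\int q^2dP>0$. Also $Q(-x)=\sigma Q(x)$.

\begin{defn}
The pair $(\beta,\sigma)$ is \emph{feasible} if $|Q|\le M$ on $\mathbb R$. It is \emph{non-degenerate} if $|Q(x)|<M$ for $x\ne\pm a$ and $Q''(a)<0$. The \emph{stable resolution limit} $\gamma^\star(g)$ is the supremum of the $\gamma>0$ such that, for some $\sigma$, the pair $(\pi\gamma,\sigma)$ is infeasible or has $Q''(a)\ge0$.
\end{defn}

This is the constant of \cite{FC}. Up to our rescaling, $DQ$ is the function $\tilde r_\beta$ or $\tilde s_\beta$ of that paper, and $DQ''(a)=\kappa''(\beta)^2-\kappa''(0)^2-\kappa'(\beta)\kappa'''(\beta)$.

\subsection{Stability of the estimator}

\begin{prop}[after \cite{DP,FC}]\label{prop:link}
Let $g$ be admissible. Fix $\gamma=N\Delta$ and the real amplitudes of $\mu_\star$.
\begin{enumerate}
\item[(i)] If $(\pi\gamma,\sigma)$ is non-degenerate, then for all large $N$ the Beurling-LASSO is support stable, with $\lambda$ a suitable multiple of $\|\bm w\|_2$.
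\item[(ii)] If $(\pi\gamma,\sigma)$ is infeasible, then for all large $N$ no choice of $\lambda>0$ makes it support stable.
\end{enumerate}
\end{prop}

Appendix~\ref{app:link} recalls the argument. We also use the inequality $f^2+f'^2\le M^2$, valid for real entire functions $f$ of exponential type at most $1$ that are bounded by $M$ on $\mathbb R$ \cite{DS}. For a feasible pair it makes $\arccos(Q/M)$ a $1$-Lipschitz function. Therefore
\begin{equation}\label{eq:DS}
(\beta,\sigma)\text{ feasible}\quad\Longrightarrow\quad Q(x)>-M\ \text{ for }|x-a|<\pi .
\end{equation}
In particular, $(\beta,-1)$ is infeasible for $\beta<\pi$. Throughout, $S(x)=\sin(x)/x$.

\section{Main Results}\label{sec:main}

\begin{thm}[A gap above the noiseless limit]\label{thm:gap}
For every $r\in(0,1)$ there is an $\varepsilon>0$ such that the following holds for all admissible PSFs. If $(\pi\gamma_0,-1)$ is feasible for some $\gamma_0\le1+\varepsilon$, then $(\pi\gamma,-1)$ is infeasible for some $\gamma$ with $|\gamma-3|\le r$ or $|\gamma-5|\le r$. Consequently $\Gamma>1$.
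\end{thm}

The proof uses compactness and does not give a value of $\varepsilon$. Any proof has to involve several separations, since each single one can be achieved (Appendix~\ref{app:single}).

\begin{prop}\label{prop:single}
For every $\gamma>1$ there is an admissible PSF for which $(\pi\gamma,-1)$ is non-degenerate.
\end{prop}

For $\gamma$ close to $1$, Theorem~\ref{thm:gap} shows that the stable separations of such a PSF do not form a half-line. The next result shows that this conflict can be avoided at $\gamma=1.01$.

\begin{thm}[A nearly optimal PSF]\label{thm:upper}
There is an admissible PSF $g$ with $\gamma^\star(g)<1.01$, for which $(\pi\gamma,\sigma)$ is non-degenerate for all $\gamma\ge1.01$ and both signs.
\end{thm}

Its auto-correlation is a slowly damped and slightly dilated version of
\begin{equation}\label{eq:k0}
\kappa_0(x)=\frac{\sin x}{x}+\frac32\cos x .
\end{equation}
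No new instrument is needed to use it. If the data come from a PSF whose transform $G_1$ does not vanish at the sampling frequencies, multiplying the $k$th sample by $G(k/N)/G_1(k/N)$ turns them into data for $g$. The resulting weighted Beurling-LASSO is support stable for two real sources at any fixed $N\Delta\ge1.01$, for large $N$. The tolerated noise level depends on the weights.

\begin{thm}[Decaying spectra]\label{thm:decay}
Let $g$ be admissible, with $|G|$ non-increasing on $[0,\frac12]$. Then $(\pi\gamma,-1)$ is infeasible for every $0<\gamma\le1.132$, and $\gamma^\star(g)>1.132$.
\end{thm}

\section{Proof of Theorem~\ref{thm:gap}}\label{sec:gap}

A sequence of good spectra may collapse to one frequency, and then $DQ$ tends to zero. We therefore take limits of a normalized measure on \emph{pairs} of frequencies, in which feasibility is linear. There are three steps.
\begin{enumerate}
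\item We write feasibility in this linear form and pass to the limit.
\item The separation $\gamma=1$ forces one frequency of the pair to the band edge.
\item The separations near $3$ and $5$ force the other one there too, which is impossible.
\end{enumerate}

\subsection{A linear form of feasibility}

Take $\sigma=-1$. Let $E_x(\omega)=\sin(\omega x)/\omega$ and
\[
H_{a,x}(\omega,\omega')=\frac{E_x(\omega)\cos(\omega'a)-E_x(\omega')\cos(\omega a)}{\omega^2-\omega'^2}.
\]
This function is entire in $(a,x,\omega^2,\omega'^2)$, symmetric in $(\omega,\omega')$ and odd in $x$. Differentiating $H_{a,a}$ in $a$ gives
\begin{equation}\label{eq:wr}
H_{a,a}(\omega,\omega')=\int_0^aE_t(\omega)E_t(\omega')\,dt .
\end{equation}
By \eqref{eq:freq} and the Binet--Cauchy identity,
\[
DQ(x)=2\iint H_{a,a}H_{a,x}\;\omega^2\omega'^2(\omega^2-\omega'^2)^2\,dP(\omega)\,dP(\omega').
\]
Let $R$ be the probability measure on $[0,1]^2$ proportional to $\omega^2\omega'^2(\omega^2-\omega'^2)^2\,dP\,dP$. If $(2a,-1)$ is feasible, then
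\begin{equation}\label{eq:lin}
\int H_{a,a}\,(H_{a,a}\pm H_{a,x})\,dR\ge0\qquad\text{for all }x\in\mathbb R .
\end{equation}

Suppose the first assertion of the theorem fails for some $r$. Then there is a sequence of PSFs that are feasible at all $\gamma$ within $r$ of $3$ or $5$, and at separations $\gamma_j\le1+1/j$. By \eqref{eq:DS}, $\gamma_j\to1$. Let $R$ now denote a weak limit point of the associated probability measures. It satisfies \eqref{eq:lin} for $a=\pi/2$ and for all $a$ near $3\pi/2$ or $5\pi/2$.

\subsection{The separation \texorpdfstring{$\gamma=1$}{1}}

Take $a=\pi/2$. Since $E_a+E_{3a}=2E_{2a}\cos(\omega a)$,
\[
H_{a,a}+H_{a,3a}=2\cos\frac{\pi\omega}2\,\cos\frac{\pi\omega'}2\cdot\frac{E_\pi(\omega)-E_\pi(\omega')}{\omega^2-\omega'^2}.
\]
The last quotient is negative on $[0,1]^2$, because $E_\pi$ has a negative derivative with respect to $\omega^2$ on $[0,1]$. By \eqref{eq:wr}, $H_{a,a}>0$. Hence \eqref{eq:lin} forces $\max(\omega,\omega')=1$ almost surely.

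Let $\nu$ be the law of $\min(\omega,\omega')$. Then \eqref{eq:lin} holds with $R$ replaced by $\nu$ and $H_{a,x}$ replaced by
\[
h_{a,x}(\omega)=H_{a,x}(1,\omega)=\frac{\sin x\,\cos(\omega a)-E_x(\omega)\cos a}{1-\omega^2}.
\]

\subsection{The separations near \texorpdfstring{$3$ and $5$}{3 and 5}}

For an integer $k$,
\[
h_{a,a}-(-1)^kh_{a,a+k\pi}=-\cos a\cdot\frac{E_a-(-1)^kE_{a+k\pi}}{1-\omega^2},
\]
and the quotient is continuous in $(a,\omega)$, including at $\omega=1$. The corresponding integral in \eqref{eq:lin} is thus $\cos a$ times a continuous function of $a$. It is non-negative near $3\pi/2$ and $5\pi/2$, where $\cos a$ changes sign. The continuous factor must vanish at these two points:
\[
I(a,k):=\int\frac{\cos(\omega a)\,\big[E_a-(-1)^kE_{a+k\pi}\big]}{(1-\omega^2)^2}\,d\nu=0,\qquad a\in\{\tfrac{3\pi}2,\tfrac{5\pi}2\}.
\]
With $\theta=\pi\omega$, we have the identity
\[
\cos\tfrac{3\theta}2\,\big(\sin\tfrac{3\theta}2+\sin\tfrac{5\theta}2\big)-\cos\tfrac{5\theta}2\,\big(\sin\tfrac{\theta}2+\sin\tfrac{3\theta}2\big)=2\sin\theta\,\cos^2\tfrac\theta2 .
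\]
It yields
\[
0=I(\tfrac{3\pi}2,1)-I(\tfrac{5\pi}2,-1)+I(\tfrac{5\pi}2,-2)=2\int\frac{\sin\pi\omega}{\omega}\Big(\frac{\cos(\pi\omega/2)}{1-\omega^2}\Big)^2d\nu .
\]
The integrand is positive on $[0,1)$ and zero at $1$, so $\nu=\delta_1$. However, $h_{a,a}(1)>0$ by \eqref{eq:wr}, and
\[
2h_{a,x}(1)=a\sin a\,\sin x+(x\cos x-\sin x)\cos a
\]
is unbounded in $x$ when $\cos a\ne0$. This contradicts \eqref{eq:lin} for $a$ near but not equal to $3\pi/2$.

Finally, if $\gamma^\star(g)<1+\varepsilon$, every $\gamma\ge1+\varepsilon$ is feasible, which we have just excluded. Hence $\Gamma\ge1+\varepsilon$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We first work with $\kappa_0$ from \eqref{eq:k0}, whose spectral measure is $P=d\omega+\frac32\delta_1$. By symmetry it suffices to consider $x\ge0$. There are four steps.
\begin{enumerate}
\item Away from the source, we bound $|Q|$ by an explicit envelope.
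\item Near the source, we prove $Q<M$ from a differential equation.
\item A continuity argument in $\beta$ gives $Q>-M$ near the source.
\item We replace the atom of $P$ by a narrow resonance.
\end{enumerate}

\subsection{Away from the source}

The following lemma is proved in Appendix~\ref{app:env}.

\begin{lem}\label{lem:env}
For $\kappa_0$, $\beta\ge1.01\pi$ and either sign, $\sup\{|Q(x)|:x\ge0,\ |x-a|\ge\pi\}<M$. Moreover $M\ge0.864$, and $M\ge0.966$ if $\beta\ge2\pi$.
\end{lem}

\subsection{The upper bound near the source}\label{sec:near}

Let $W=Q+Q''$. Since $Q'(a)=0$,
\begin{equation}\label{eq:duh}
Q(x)=M\cos(x-a)+\int_a^x\sin(x-t)\,W(t)\,dt .
\end{equation}
For $0<|x-a|\le\pi$, the integral equals $1-\cos(x-a)$ times a weighted mean of $W$ between $a$ and $x$. So $Q(x)<M$ whenever this mean is less than $M$.

The atom does not contribute to $W$. By \eqref{eq:freq} and the Cauchy--Schwarz inequality,
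\[
W(x)^2\le2M\int_0^1(1-\omega^2)^2\varphi(\omega x)^2d\omega=\frac{8M}{15}\big(1+\sigma\Omega(2x)\big),
\]
where
\[
\Omega(t)=\frac{15}8\int_0^1(1-\omega^2)^2\cos(\omega t)\,d\omega=15\,\frac{(3-t^2)\sin t-3t\cos t}{t^5}.
\]
For $t\ge\pi$ we have $|\Omega(t)|\le15\,t^{-5}\sqrt{t^4+3t^2+9}<0.572$. For $0\le t\le\pi$ we have $0<1-t^2/14\le\Omega(t)\le1$. Therefore
\begin{equation}\label{eq:W}
W(x)^2\le0.84\,M<M^2\qquad\text{if }\sigma=-1\text{ or }x\ge\pi/2,
\end{equation}
and $W^2\le\frac{16}{15}M$ everywhere. This gives $Q''(a)=W(a)-M<0$. It also gives $Q(x)<M$ for $x\ge0$ and $0<|x-a|\le\pi$, except when $\sigma=1$ and $x<\pi/2$. We treat this exception in two cases.

If $a\ge\pi$, the interval $[x,\pi/2]$ has weight $1-\sin x$ in \eqref{eq:duh}. The total weight is at least $1+\cos x\ge2(1-\sin x)$. The mean of $W$ is thus at most $\frac12(\sqrt{0.84}+\sqrt{16/15})\sqrt M<0.975\sqrt M$. This is less than $M$, because $M\ge0.966$.

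If $a<\pi$, then for $0<x<a$,
\[
Q'(x)=-2\int\Big(\frac{\cot\omega a}{\omega}+b\Big)\,\frac{\sin\omega x}{\sin\omega a}\;\omega^2\sin^2(\omega a)\,dP .
\]
The first factor is strictly decreasing in $\omega$, and it has mean zero for $\omega^2\sin^2(\omega a)\,dP$ since $Q'(a)=0$. The second factor is strictly increasing. Chebyshev's covariance inequality gives $Q'(x)>0$, so $Q<M$ on $[0,a)$.

\subsection{The lower bound near the source}\label{sec:cont}

Fix $\sigma$. Let $\mathcal B$ be the set of $\beta\ge1.01\pi$ such that $Q>-M$ on $[a-\pi,a+\pi]\cap[0,\infty)$. It is relatively open.

It is also closed. At a limit point we have $Q\ge-M$ on that interval, so the two previous steps show that the pair is feasible. Then \eqref{eq:DS} gives the strict inequality for $|x-a|<\pi$, and Lemma~\ref{lem:env} gives it for $|x-a|=\pi$.

Finally, $\mathcal B$ is non-empty. If $\beta\to\infty$ with $\sigma\cos\beta=-1$, then $b\to0$ and $Q(a+y)\to S(y)\ge0$ uniformly for $|y|\le\pi$. Hence $\mathcal B=[1.01\pi,\infty)$, and every pair with $\beta\ge1.01\pi$ is non-degenerate for $\kappa_0$.

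\subsection{From the atom to an admissible PSF}\label{sec:moll}

Fix a smooth even function $\chi$, supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi=1$ near $0$. For $\eta>0$ let
\begin{equation}\label{eq:keta}
\kappa_\eta(x)=\kappa_0(x)\int_{\mathbb R}\cos(\omega x)\,\chi(\omega/\eta)\,\frac{\eta^2\,d\omega}{\pi(\eta^4+\omega^2)} .
\end{equation}
The Lorentzian shape keeps the resonances of two distant sources from building up between them. Appendix~\ref{app:moll} uses this to prove the following.

\begin{lem}\label{lem:moll}
There is a $\delta>0$ such that, for $0<\eta\le\delta$, all pairs with $\beta\ge1.01\pi-\delta$ are non-degenerate for $\kappa_\eta$.
\end{lem}

Choose $\eta\le\delta$ with $\beta_1:=(1+\eta)(1.01\pi-\delta)<1.01\pi$. The function $\kappa(x)=\kappa_\eta(x/(1+\eta))$ has a smooth, even, non-negative spectral density supported in $(-1,1)$. Define $G$ as the square root of that density, at $\omega=2f$. The resulting PSF is real and has a Schwartz auto-correlation, so it is admissible. All its pairs with $\beta\ge\beta_1$ are non-degenerate. \qed

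\section{Proof of Theorem~\ref{thm:decay}}\label{sec:decay}

We show that $Q(3a)<-M$ for $\sigma=-1$ and $a\le T_0:=0.566\pi$. The strict bound on $\gamma^\star$ then follows by continuity in $a$.

\subsection{Reduction to a family of primitives}

Substitute $t=\omega a$ in \eqref{eq:freq}, and put
\[
\rho(t)=|G(t/2a)|^2,\qquad d(t)=t\cos t,\qquad \phi(t)=\frac{2\sin2t}t,\qquad\theta=\frac ba .
\]
On $[0,T_0]$, $\rho$ is non-increasing and $\phi$ is strictly decreasing. The condition $Q'(a)=0$ reads $\int(\sin t-\theta d)\,d\,\rho=0$. Since $\sin t+\sin3t=d\phi$, we get for every $\ell\in\mathbb R$
\[
\frac a2\big(M+Q(3a)\big)=\int_0^{T_0}f_\ell\,\rho\,dt,\qquad f_\ell=(\sin t-\theta d)\,d\,(\phi-\ell).
\]
Almost everywhere, $\rho$ is a positive mixture of indicators of intervals $[0,T]$. It therefore suffices to find $\ell$ such that $F_\ell(T):=\int_0^Tf_\ell<0$ for all $T\in(0,T_0]$.

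\subsection{The ideal low-pass filter}

For $\kappa=S$ and $\beta_0=2T_0$ we have, to within $10^{-7}$,
\[
S'(\beta_0)=-0.2255015,\quad S''(\beta_0)=0.2401129,\quad S(2\beta_0)=0.1036916,\quad S'(2\beta_0)=0.0803706 .
\]
Hence $D=\frac13-S''(\beta_0)\approx0.093220$, $b\approx2.41901$, and
\[
M+Q(3T_0)=1-S(2\beta_0)+b\,\big(2S'(\beta_0)+S'(2\beta_0)\big)<-2\cdot10^{-4}.
\]
With integrals over $[0,T_0]$, set
\[
\theta_*=\frac{\int d\sin t}{\int d^2}=\frac b{T_0}\approx1.3604,\qquad
\ell_*=\frac{\int d^2\phi}{\int d^2}=-\frac{2S'(\beta_0)+S'(2\beta_0)}{T_0D}\approx2.2360 .
\]
We have just shown that $J_*:=\int(\sin t-\theta_*d)\,d\,\phi<0$. For arbitrary $\theta$ and $\ell$,
\begin{equation}\label{eq:end}
F_\ell(T_0)=J_*+(\theta_*-\theta)(\ell_*-\ell)\int d^2 .
\end{equation}
Define $t_*,t_{**}\in(0,\pi/2)$ by $\tan t_*=\theta_*t_*$ and $\phi(t_{**})=\ell_*$. Evaluation at the three decimals below gives $0.86<t_*<0.87<t_{**}<0.88$.

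\subsection{A general decaying spectrum}

The function $(\sin t-d)\,d$ is positive on $(0,\pi/2)$ and negative on $(\pi/2,T_0]$. Its total integral is positive because $\theta_*>1$. Its primitive is thus positive on $(0,T_0]$, and mixing gives $\theta>1$. So there is a unique $t_0\in(0,\pi/2)$ with $\tan t_0=\theta t_0$. On $(0,\pi/2)$,
\[
f_\ell=d^2\Big(\frac{\tan t}t-\theta\Big)(\phi-\ell),
\]
and on $(\pi/2,T_0]$ we have $f_\ell>0$ whenever $\ell>0$.

Suppose $t_0\notin(t_*,t_{**})$, and take $\ell=\phi(t_0)$. Then $F_\ell$ decreases strictly up to $\pi/2$ and increases afterwards. Moreover $(\theta_*-\theta)(\ell_*-\ell)\le0$, so $F_\ell(T_0)<0$ by \eqref{eq:end}. Hence $F_\ell<0$ on $(0,T_0]$.

Suppose $t_0\in(t_*,t_{**})$, and take $\ell=\ell_*$. Again $F_\ell(T_0)<0$. Within $(0,\pi/2)$, $f_\ell$ is positive only on $(t_0,t_{**})$, where its integral is at most $0.02\cdot0.03\cdot0.07<10^{-4}$. Its integral over $[0.4,0.5]$ is at most $-0.1\cdot0.13\cdot0.26\cdot1.1<-10^{-3}$. So $F_\ell<0$ on $(0,\pi/2]$, and hence on $(0,T_0]$. \qed

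\section{Conclusions}\label{sec:conc}

The two-point stable resolution limit of \cite{FC} exceeds $1.132$ for every decaying spectrum. A resonance at the band edge brings it below $1.01$, and it stays bounded away from $1$ over all admissible PSFs. The exact value of $\Gamma$ remains open, as does an explicit lower bound on $\Gamma-1$. It would also be useful to know how much noise a nearly optimal PSF tolerates.

\appendix

\section{Proof of Proposition~\ref{prop:link}}\label{app:link}

Let $\bm J$ be the Jacobian of $(c_1,c_2,t_1,t_2)\mapsto\Phi\mu$ at $\mu_\star$; it is injective for large $N$. The vanishing derivative pre-certificate $Q_V$ is the unique function $\Phi^*\bm p$, with $\bm p$ in the range of $\bm J$, that equals $\operatorname{sgn}c_j$ and has zero derivative at each $t_j$. By \cite[Section 4.3]{FC}, after centering and rescaling, $Q_V$ converges to $\pm Q/M$ uniformly over a period, with two derivatives.

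In case (i), since $Q$ vanishes at infinity, for large $N$ we have $|Q_V|<1$ off the support and $Q_V''(t_j)\ne0$. This gives the non-degenerate source condition, and support stability follows from \cite{DP}.

In case (ii), $\|Q_V\|_\infty>1$ for large $N$. Take $\bm w=\epsilon\Phi\mu_\star$ with $\epsilon\to0$, and suppose the solution $\hat\mu$ has two spikes whose parameters tend to the true ones. By optimality, $\bm p=(\bm z-\Phi\hat\mu)/\lambda$ satisfies $\|\Phi^*\bm p\|_\infty\le1$, and $\Phi^*\bm p$ interpolates the signs of $\hat\mu$. As $\bm p$ lies in the range of $\Phi$, it is bounded.

We have $\bm z-\Phi\hat\mu=\bm J\vartheta+o(|\vartheta|)$, where $\vartheta$ is the difference between the parameters of $(1+\epsilon)\mu_\star$ and $\hat\mu$. Any limit point $\bm p_0$ of $\bm p$ therefore lies in the range of $\bm J$. The function $\Phi^*\bm p_0$ is bounded by $1$ and equals $\operatorname{sgn}c_j$ at $t_j$, so its derivative vanishes there. Thus $\Phi^*\bm p_0=Q_V$, a contradiction. \qed

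\section{Proof of Lemma~\ref{lem:env}}\label{app:env}

\subsection{The envelope}

By \eqref{eq:Q}, the formula for $Q(a-y)$ is the formula for $Q(a+y)$ with $(\beta,b)$ replaced by $(-\beta,-b)$. Also $b$ is an odd function of $\beta$. We therefore allow $\beta$ to be negative and study
\[
F(y)=\kappa_0(y)+b\kappa_0'(y)+\sigma\big[\kappa_0(y+\beta)-b\kappa_0'(y+\beta)\big]
\]
for $y\ge\pi$, with either $\beta\ge1.01\pi$ or $\beta\le-2y$. Put
\begin{gather*}
u=\frac1\beta,\quad z=\frac1y,\quad v=\frac1{y+\beta},\quad k=u-v=\frac{u^2}{u+z},\quad c=\sigma\cos\beta,\quad s=\sigma\sin\beta,\\
\xi=s-bc,\qquad\zeta=c+bs,\qquad A=\tfrac32(1+\zeta),\qquad C=-\tfrac32(b+\xi).
\end{gather*}
We always have $0\le k\le|u|$ and $|u+v|\le\frac3{2\pi}<\frac12$. If $u<0$, then $|u|\le\frac1{2\pi}$. If $u>0$, then $0\le v\le\min(z,\frac1{2\pi})$. Expanding gives
\[
L=uc-(\tfrac32+u^2)s,\qquad D=\tfrac{11}6-(\tfrac32+2u^2)c-(u-2u^3)s,
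\]
and $F(y)=U\cos y+V\sin y$, with
\begin{equation}\label{eq:UV}
U=A+bz+\xi v+bsv^2,\quad V=C+z-bz^2+\zeta v+bcv^2,\quad M=A+1+\xi u+bsu^2 .
\end{equation}
We prove that $\sqrt{U^2+V^2}<M$. When $u>0$ we include the endpoint $z=0$, so the supremum in the lemma is strict by compactness.

The relation $bD=L$ can be written
\begin{equation}\label{eq:C}
C=\tfrac b3-\zeta u-bcu^2+Y,\qquad Y=u^2(\xi+2bsu).
\end{equation}
Hence
\begin{equation}\label{eq:split}
(U,V)=(U_0,\,V_0+Y)-kX,\qquad U_0=M-1+bz,\quad V_0=\tfrac b3+z-bz^2,
\end{equation}
where $X=(1+b(u+v))\,(s,c)+b\,(-c,s)$. Note that
\[
|X|=\sqrt{b^2+(1+b(u+v))^2},\qquad |Y|\le\bar Y:=u^2\sqrt{b^2+(1+2bu)^2}.
\]

\subsection{Bounds on \texorpdfstring{$M$ and $b$}{M and b}}

From $\xi^2+\zeta^2=1+b^2$ we get
\begin{equation}\label{eq:AC}
A^2+C^2=3(A-bC).
\end{equation}
Insert $A=bC+\frac13(A^2+C^2)$ into $M$, and use \eqref{eq:C} and $\xi-b\zeta=-\frac23(C+bA)$. This gives
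\[
M=1+\tfrac{b^2}3+\tfrac13\big[(A-bu)^2+(C-u)^2\big]-\tfrac{u^2}3(1+b^2)+2b\xi u^2+2b^2su^3 .
\]
Since $|b\xi|\le b^2+\frac12$, we obtain $M\ge1-\frac43u^2+(\frac13-\frac73u^2-2|u|^3)b^2$. In particular,
\begin{equation}\label{eq:M}
M\ge\begin{cases}0.966+0.266\,b^2,&|u|\le\frac1{2\pi},\\ 0.9399+0.2091\,b^2,&|u|\le\frac2{3\pi},\\ 0.864,&|u|\le\frac1\pi.\end{cases}
\end{equation}
This proves the last sentence of the lemma.

For $h>0$, the expression $hD\mp L$ is affine in $(c,s)$. Minimizing it over the unit circle shows that $\pm b\le h$ whenever
\[
h^2\big(\tfrac{10}9-7u^2-4u^6\big)\mp4hu^3(2+u^2)-\tfrac94-4u^2-u^4\ge0 .
\]
On each range below the left side decreases with $|u|$. Evaluating at the endpoints gives
\begin{equation}\label{eq:b}
|b|\le1.8\ \text{ if }|u|\le\tfrac2{3\pi},\qquad b\le1.6\ \text{ if }-\tfrac1{2\pi}\le u<0,\qquad b\ge-2.2\ \text{ if }0<u\le0.31 .
\end{equation}

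\subsection{All cases except close opposite sources}

We first treat four cases.
\begin{enumerate}
\item $|u|\le\frac2{3\pi}$ and $b\le0$.
\item $u<0$ and $b\ge0$.
\item $0<u\le\frac2{3\pi}$ and $b\ge0$.
\item $u\ge\frac2{3\pi}$ and $\sigma=1$. Here $c,s\le0$, so $D\ge\frac{11}6+0.19|s|$ and $-u\le L\le1.602|s|$. Hence $-0.2\le b\le0.8$.
\end{enumerate}
We bound $|V_0+Y|$ by $\bar V=|V_0|+\bar Y$, except when $u>0$ and $b\ge0$, where we use the sign of $Y$. In that situation $V_0\ge b/3$ and $Y\ge-u^2(1+b+2bu)$, so $V_0+Y\ge-u^2$. If $s\le0$, then
\[
\xi D=s(\tfrac{11}6-u^2c)-u(1-2u^2s^2)<0,
\]
so $Y\le0$. If $s>0$, then $L\ge0$ gives $s\le\frac23uc$, so $Y\le u^2s\le\frac23u^3$. We may thus take $\bar V=\max(V_0+0.007,u^2)$ in Case 3, and $\bar V=\max(V_0,u^2)$ in Case 4 with $b\ge0$.

By \eqref{eq:split}, it suffices to show
\begin{equation}\label{eq:goal}
\Sigma:=\sqrt{U_0^2+\bar V^2}+k|X|<M .
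\end{equation}
Fix $u$ and $z$, and regard $b$ and $M$ as free variables. With each choice of $\bar V$, the difference $\Sigma-M$ is convex in $(b,M)$ and non-increasing in $M$. On $0\le\pm b\le h$, a parabola $m_0+m_1b^2$ lies above the polygonal line through $(0,m_0)$, $(\pm h/2,m_0)$ and $(\pm h,m_0+m_1h^2)$. By \eqref{eq:M} and \eqref{eq:b}, it is enough to check \eqref{eq:goal} at the following points. The last four columns are upper bounds.

\begin{center}
\begin{tabular}{|c|c|c|c||c|c|c|c|}
\hline
Case&$b$&$M$&$z$&$|U_0|$&$\bar V$&$k|X|$&$\Sigma$\\ \hline\hline
1--3&$0$&0.939&all&0.061&0.364&0.213&0.583\\ \hline
1&$-0.9$&0.939&all&0.348&0.377&0.363&0.877\\
1&$-1.8$&1.617&all&0.617&0.718&0.556&1.503\\ \hline
2&$0.8$&0.966&all&0.221&0.537&0.204&0.785\\
2&$1.6$&1.646&all&1.156&0.738&0.260&1.632\\ \hline
3&$0.9$&0.939&all&0.226&0.535&0.337&0.918\\
3&$1.8$&1.617&$0$&0.617&0.746&0.513&1.482\\
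3&$1.8$&1.617&$1/\pi$&1.190&0.746&0.206&1.611\\ \hline
4&$[-0.2,0]$&0.864&all&0.200&0.423&0.325&0.793\\
4&$0.8$&0.864&$0$&0.136&0.267&0.509&0.809\\
4&$0.8$&0.864&$1/\pi$&0.119&0.586&0.255&0.853\\ \hline
\end{tabular}
\end{center}

In the rows marked ``all'', $|U_0|$ and $|V_0|$ are maximized separately over $0\le z\le1/\pi$, and $k\le|u|$. The other estimates used are as follows.
\begin{itemize}
\item In Case 1, $|X|$ and $\bar Y/u^2$ are at most $\sqrt{b^2+(1+|b|/2)^2}$.
\item In Case 2, and in Case 4 with $b\le0$, both are at most $\sqrt{1+b^2}$. For $b=1.6$ we sharpen the bound on $k|X|$. Since $|u+v|=2|u|+k\ge3k$, we have $0\le k(1+b(u+v))\le k(1-4.8k)\le1/19.2$. With $kb\le0.8/\pi$, this gives $k|X|\le0.260$.
\item In Case 3, $u+v\le0.34$.
\item For $b=1.8$ in Case 3 we use $\bar V\le0.746$ and $|X|\le2.417$. For $b=0.8$ in Case 4 we use $\bar V\le0.267+z$ and $|X|\le1.597$. In both, $k\le\bar u^2/(\bar u+z)$, with $\bar u=\frac2{3\pi}$ and $\bar u=\frac1\pi$ respectively. The resulting bounds on $\Sigma$ are convex in $z$, so the two endpoints suffice.
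\end{itemize}

\subsection{Close opposite sources}

It remains to treat $\sigma=-1$ and $\beta=\pi+\psi$ with $\pi/100\le\psi\le\pi/2$. Then $c=\cos\psi$ and $s=\sin\psi$.

\paragraph{Case 5: $b\le0$.} From $L\le0$ we get $\tan\psi\ge u/(\frac32+u^2)\ge0.13$. So $u\le0.31$, and $b\ge-2.2$ by \eqref{eq:b}. A direct expansion gives
\[
(1+\zeta)D=(1+c)\big[\tfrac13-u^2(1+c)-u\tan\tfrac\psi2+2u^3s\big].
\]
As $\psi$ grows, $u^2(1+c)$ decreases and $u\tan\frac\psi2$ increases. Their sum is at most $0.203+0.106$ for $\psi\le\pi/4$, and at most $0.111+0.213$ for $\psi\ge\pi/4$. Hence $A\ge0$, $|\zeta|\le1$ and $C=-A\tan\frac\psi2\le0$.

Expanding \eqref{eq:C} gives $C\ge b/3-u$, so $|b|\ge3(|C|-0.31)$. By \eqref{eq:AC}, $3bC+C^2=3A-A^2\le\frac94$. These two inequalities force $|C|\le0.7$. Now \eqref{eq:UV} gives
\[
M\ge A+1,\qquad-\frac{2.2}\pi\le U-A\le\frac{\sqrt{1+2.2^2}}{2\pi},\qquad0\le V-C\le\frac3{2\pi}+\frac{2.2}{\pi^2}.
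\]
Thus $|U-A|$ and $|V|$ are at most $0.701$, and $\sqrt{U^2+V^2}\le A+0.701\sqrt2<M$.

\paragraph{Case 6: $b\ge0$.} This is where the value $1.01$ enters. From $L\ge0$ we get $\tan\psi\le0.2$. So $0.299\le u\le0.31516$, $c\ge0.98$ and $0.0314\le s\le0.2$. In
\[
2.08D-L=2.08\cdot\tfrac{11}6-(3.12+u+4.16u^2)\,c+(1.5-2.08u+u^2+4.16u^3)\,s,
\]
both brackets are positive on $\pi/100\le\psi\le0.2$. The first decreases with $\psi$ and the second increases. The expression is therefore increasing, and at $\psi=\pi/100$ it exceeds $6\cdot10^{-4}$. Hence $b\le2.08$, and $M\ge\frac32(1+c)+1-bu>3.3$.

Put $m=M-U$. The function $M-\sqrt{(M-m)^2+V^2}$ is non-decreasing in $M$, so it suffices to show $V^2<m(6.6-m)$. Here
\begin{align*}
m&=1-b(z+kc)+ks\,(1+b(u+v)),\\
V&=-\tfrac32\big(s+b(1-c)\big)+z-bz^2+(c+bs)v+bcv^2 .
\end{align*}
Both are affine in $b$, so it is enough to check $b=0$ and $b=2.08$. For $b=0$ we have $1\le m\le1.07$ and $|V|\le0.48$, which suffices.

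For $b=2.08$ we have $1\ge m\ge1-2.08(z+k)+1.62ks$. The right side decreases with $z$, because $-1\le\partial k/\partial z\le0$. At $z=1/\pi$ we have $0.144\le k\le0.1568$. Hence $m\ge0.0117+0.23s$, and
\[
m(6.6-m)\ge0.076+1.49s\ge0.122 .
\]
On the other hand,
\[
-1.82s\le V\le\frac1{4\cdot2.08}+\frac1{2\pi}+\frac{2.08}{4\pi^2}<0.333 .
\]
So $V^2\le\max(0.67s,\,0.111)<m(6.6-m)$. \qed

\section{Proof of Lemma~\ref{lem:moll}}\label{app:moll}

The integral in \eqref{eq:keta} equals $e^{-\eta^2|x|}+O(\eta)$ uniformly in $x$, and its $\ell$th derivative is bounded by $\eta^\ell$. Hence, uniformly on $\mathbb R$,
\begin{equation}\label{eq:damp}
\kappa_\eta^{(\ell)}(x)=e^{-\eta^2|x|}\kappa_0^{(\ell)}(x)+O(\eta),\qquad0\le\ell\le3 .
\end{equation}
If the lemma fails, there are a sign $\sigma$ and sequences $\eta_j\to0$ and $\beta_j=2a_j\to\beta_\infty\in[1.01\pi,\infty]$ along which non-degeneracy fails. Let $F_j(y)=Q_j(a_j+y)$, so that $F_j'(0)=0$. To reach a contradiction, it suffices to show that a subsequence converges in $C^2$ on compact sets to a function $F$ such that:
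\begin{enumerate}
\item[(a)] $F''(0)<0$, and $|F(y)|<F(0)$ for all non-zero $y\ge-\beta_\infty/2$;
\item[(b)] $\limsup|F_j(y_j)|<F(0)$ whenever $y_j\ge-a_j$ and $|y_j|\to\infty$.
\end{enumerate}

\paragraph{Finite $\beta_\infty$.} Let $F(y)=Q(a+y)$ be the function for $\kappa_0$ and $\beta_\infty$. By \eqref{eq:damp}, $F_j\to F$ in $C^2$ on compact sets, and $F_j(y)=e^{-\eta_j^2|y|}F(y)+o(1)$ uniformly. Sections~\ref{sec:near} and~\ref{sec:cont} give (a), and Lemma~\ref{lem:env} gives (b).

\paragraph{Infinite $\beta_\infty$.} Pass to a subsequence along which $\sigma e^{-\eta_j^2\beta_j}(\cos\beta_j,\sin\beta_j)$ tends to a point $(c,s)$ of the closed unit disc. Then $b_j\to b=-9s/(11-9c)$, so $|b|\le9/\sqrt{40}<1.8$. With $\xi,\zeta,A,C$ defined as in Appendix~\ref{app:env}, the limit is
\[
F(y)=S(y)+bS'(y)+A\cos y+C\sin y,\qquad C=b/3,\qquad M=F(0)=1+A .
\]
Now $\xi^2+\zeta^2\le1+b^2$, so \eqref{eq:AC} holds with $\le$. This gives $M\ge1+b^2/3$.

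For $y\ge\pi$ we have $F=U_0\cos y+V_0\sin y$. The rows of Cases 1 and 3 show that $\sqrt{U_0^2+V_0^2}<M$ for $0\le z\le1/\pi$. Replacing $b$ by $-b$ covers $y\le-\pi$, and taking $z=0$ gives $\sqrt{A^2+C^2}<M$. Next,
\[
(F+F'')^2=\Big(\int_0^1(1-\omega^2)(\cos\omega y-b\omega\sin\omega y)\,d\omega\Big)^2\le\frac8{15}\Big(1+\frac{b^2}3\Big)<M^2 .
\]
As in \eqref{eq:duh}, this gives $F''(0)<0$ and $F<M$ for $0<|y|\le\pi$. The continuity argument of Section~\ref{sec:cont} then gives $F>-M$ on $[-\pi,\pi]$. Here it runs over the disc, starting from $(c,s)=(-1,0)$, where $F=S$. This proves (a).

For (b), the terms involving $S$ tend to zero along $y_j$. So $|F_j(y_j)|\le\Lambda_j(y_j)+o(1)$, where
\[
\Lambda_j(y)=\tfrac32\Big|(1+ib_j)\,e^{-\eta_j^2|y|}+\sigma(1-ib_j)\,e^{i\beta_j}e^{-\eta_j^2(y+\beta_j)}\Big| .
\]
The function $\Lambda_j$ is non-increasing on $[0,\infty)$. On $[-\beta_j,0]$ the cross term of $\Lambda_j^2$ is constant, so $\Lambda_j^2$ is convex, and it takes the same value at both endpoints. Hence $\Lambda_j(y_j)\le\Lambda_j(0)\to\sqrt{A^2+C^2}<M$. \qed

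\section{Proof of Proposition~\ref{prop:single}}\label{app:single}

By Theorem~\ref{thm:upper} we may assume $\beta=\pi+\psi$ with $0<\psi<\pi/100$. Take $\kappa=S+p\cos$, where $p=u\cot\psi-u^2>9$ and $u=1/\beta$. Then $\kappa'(\beta)=0$, so $b=0$ and
\[
Q(x)=2p\cos\tfrac\psi2\,\sin x+S(x-a)-S(x+a),\qquad M\ge2p\cos^2\tfrac\psi2+1 .
\]
For $x\ge a+\pi/2$,
\[
|Q(x)|-M\le\frac{p\psi^2}4+\frac2\pi+\frac2{3\pi}-1<-0.1 .
\]
The first inequality in \eqref{eq:W} does not depend on the mass of the atom, and it gives $|W|<M/2$. For $0\le x\le a+\pi/2$ we have $\cos(x-a)>-0.02$, so \eqref{eq:duh} yields $|Q(x)|<M$ when $x\ne a$. Also $Q''(a)=W(a)-M<0$.

Now damp $\kappa$ as in \eqref{eq:keta}. The finite case of Appendix~\ref{app:moll} shows that $(\beta/(1+\eta),-1)$ is non-degenerate for small $\eta$. Dilating as in Section~\ref{sec:moll} gives the required PSF. \qed

\begin{thebibliography}{9}
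\bibitem{FC} M.~Ferreira Da Costa and Y.~Chi, ``On the stable resolution limit of total variation regularization for spike deconvolution,'' \emph{IEEE Trans. Inf. Theory}, 2020; arXiv:1910.01629.
\bibitem{DP} V.~Duval and G.~Peyr\'e, ``Exact support recovery for sparse spikes deconvolution,'' \emph{Found. Comput. Math.}, 2015; arXiv:1306.6909.
\bibitem{CFG} E.~J. Cand\`es and C.~Fernandez-Granda, ``Towards a mathematical theory of super-resolution,'' \emph{Comm. Pure Appl. Math.}, 2014; arXiv:1203.5871.
\bibitem{LT} Q.~Li and G.~Tang, ``Approximate support recovery of atomic line spectral estimation: A tale of resolution and precision,'' \emph{Appl. Comput. Harmon. Anal.}, 2020.
\bibitem{LA} P.~Liu and H.~Ammari, ``A mathematical theory of super-resolution and two-point resolution,'' arXiv:2211.15208.
\bibitem{HLW} X.~He, P.~Liu, and J.~Wang, ``Two-point resolution in spectral super-resolution,'' arXiv:2605.04601.
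\bibitem{SRDE} S.~Stallinga, N.~Radmacher, A.~Delon, and J.~Enderlein, ``Optimal transfer functions for bandwidth-limited imaging,'' arXiv:2110.04839.
\bibitem{TdF} G.~Toraldo di Francia, ``Super-gain antennas and optical resolving power,'' \emph{Nuovo Cimento Suppl.}, vol.~9, 1952.
\bibitem{DS} R.~J. Duffin and A.~C. Schaeffer, ``Some inequalities concerning functions of exponential type,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, 1937.
\end{thebibliography}

\end{document}
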